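\documentclass{article}

\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}
\usepackage[round]{natbib}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Cx}{\mathbb{C}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\Av}{\mathsf{A}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\ninf}[1]{\lVert #1\rVert_\infty}
\newcommand{\alg}{\textsf{CappedSoftmax}}

\title{Exactly Truthful Learning with Near-Optimal Sample Complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

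\begin{document}
\maketitle

\begin{abstract}
A learner must choose one of $m$ hypotheses from i.i.d.\ data, using valuations reported by strategic agents. Empirical welfare maximization is $\eps$-optimal after $O(\log m/\eps^2)$ samples, but it is only approximately truthful. The known exactly truthful mechanism uses $\mathrm{poly}(m,1/\eps)$ samples in expectation and has no worst-case bound. We determine the sample complexity of exact truthfulness under both measures: it is $\Theta(\log^2 m/\eps^2)$ in expectation and $\widetilde\Theta(\sqrt m/\eps^2)$ in the worst case. One mechanism attains both rates, and both lower bounds hold when the data are flips of a single coin. The square root comes from the approximate degree of OR, as it does in quantum search.
\end{abstract}

\section{Introduction}

Whoever supplies the objective steers the learner. This matters whenever one model is chosen on behalf of several parties, such as advertisers who share a ranking rule or business units that share a forecaster. Each party has its own view of what a prediction is worth, and each may gain by misreporting it. If the data distribution were known, Vickrey--Clarke--Groves (VCG) payments would remove this incentive. A learner has only samples, and sampling error leaves room for manipulation. The statistical guarantees of incentive-compatible learning have therefore involved relaxed forms of truthfulness \citep{dekel2010,meir2012}.

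\citet{dughmi2017} showed that exact truthfulness is possible from samples alone. Their mechanism selects an $\eps$-optimal alternative out of $m$ using $O(m^2(\log m/\eps)^5)$ samples in expectation. This leaves two basic questions for learning. First, hypothesis classes are exponentially large, so can the dependence on $m$ be made polylogarithmic? Second, a learner usually receives a dataset of fixed size, whereas their mechanism can ask for arbitrarily many samples. Does a fixed dataset suffice, and how large must it be?

We answer both questions (Table~\ref{tab:main}). In expectation, exact truthfulness costs one extra factor of $\log m$. A fixed dataset also suffices, but its size must grow as $\sqrt m$.

\begin{table}[h]
\centering
\caption{Data points needed to select an $\eps$-optimal hypothesis out of $m$.}
\label{tab:main}
\medskip
\begin{tabular}{lccc}
\toprule
 & Truthfulness & Expected & Worst case\\
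\midrule
Empirical maximization with VCG & approximate & $O(\log m/\eps^2)$ & $O(\log m/\eps^2)$\\
\citet{dughmi2017} & exact & $O(m^2(\log m/\eps)^5)$ & unbounded\\
Theorem~\ref{thm:random} & exact & $O(\log^2m/\eps^2)$ & $\widetilde O(\sqrt m/\eps^2)$\\
Theorem~\ref{thm:lower} (every mechanism) & exact & $\Omega(\log^2m/\eps^2)$ & $\Omega(\sqrt m/\eps^2)$\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Contributions.}
\begin{enumerate}
\item Section~\ref{sec:capped} gives \alg, an exactly truthful mechanism that uses a fixed dataset of size $\widetilde O(\sqrt m/\eps^2)$. It rests on a polynomial approximation to log-sum-exp, built from capped weights, that grows slowly at complex arguments.
\item Section~\ref{sec:random} lowers the expected sample size to $O(\log^2m/\eps^2)$. The output law and the worst-case bound are unchanged.
\item Section~\ref{sec:lower} proves lower bounds that match the expected rate up to a constant and the worst-case rate up to logarithms.
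\end{enumerate}
Section~\ref{sec:infinite} treats infinite classes. In particular, every VC class can be learned exactly truthfully with polynomially many samples in expectation.

\section{Problem Setting}

\paragraph{Notation.} We write $[m]=\{1,\dots,m\}$, $\one$ for the all-ones vector, and $(x)_+=\max(x,0)$. Inequalities and absolute values of vectors are coordinatewise. Logarithms are natural. The letter $C$ denotes an absolute constant that may change between occurrences, and $\widetilde O$ hides powers of $\log(m/\eps)$. Log-sum-exp and softmax are
\[
F(x)=\log\sum_{h=1}^m e^{x_h},\qquad \sigma(x)=\nabla F(x).
\]
With the principal branch of the logarithm, both are holomorphic on $\{x\in\Cx^m:\ninf{\im x}<\pi/2\}$. All maps are assumed measurable.

\subsection{Learning from Reported Valuations}

There are $m\ge2$ hypotheses, $k\ge 1$ agents, and an unknown distribution $D$ on a data space $\mathcal Z$. Agent $i$ has a private valuation $v_i:[m]\times\mathcal Z\to[0,1]$, and her value for hypothesis $h$ is $\E_{\omega\sim D}\,v_i(h,\omega)$. Any such function is a possible valuation. Define
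\[
V(\omega)=\Big(\frac1k\sum_{i=1}^k v_i(h,\omega)\Big)_{h\in[m]},\qquad z=\E_{\omega\sim D}V(\omega)\in[0,1]^m .
\]
Thus $z_h$ is the average welfare of $h$.

A \emph{mechanism} first collects a reported valuation from each agent. It then draws i.i.d.\ points from $D$, stops after an almost surely finite number $N$ of them, and outputs a hypothesis $\hat h$ and payments. It may be randomized. It is \emph{$\eps$-optimal} if $\E z_{\hat h}\ge\max_h z_h-\eps$ for every $D$ and all truthfully reported valuations.

\subsection{Exact Truthfulness}

An agent's utility is her value for $\hat h$ minus her payment, in expectation over the data and the mechanism's coins. A mechanism is \emph{truthful} if, for every $D$ and all reports of the other agents, each agent maximizes her utility by reporting her true valuation. No additive slack or failure probability is allowed. Truthful reporting is therefore optimal whatever an agent knows or believes about $D$. This is the notion of \citet{dughmi2017}, which \citet{babaioff2013} call stochastic truthfulness.

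\subsection{Sample Budgets}

A mechanism has \emph{expected budget} $n$ if $\E N\le n$ for all $D$ and all reports. It has \emph{fixed budget} $n$ if $N\le n$ always. Without incentives the two notions are close, because a long run can be cut off at a small cost in accuracy. Cutting off a truthful mechanism generally destroys truthfulness.

As usual in supervised learning, one data point can be evaluated under every hypothesis. We count data points and place no restriction on computation.

\section{Algorithms}

\subsection{Background: Gradients of Convex Potentials}

Truthful selection rules are subgradients of convex functions \citep{rochet1987}. We use the following form of this fact, with the randomized payments of \citet{archer2004} and \citet{dughmi2017}.

\begin{lemma}\label{lem:pay}
Consider a rule that draws $N$ independently of the reports and the data, and then selects $\hat h$ using $V(\omega_1),\dots,V(\omega_N)$. Suppose that the law of $\hat h$ is always $\nabla\Phi(z)$, where $\Phi$ is convex and continuously differentiable on $[0,1]^m$. Then one further data point suffices to compute payments in $[-1,1]$ that make the rule truthful. Expected payments and truthful utilities are nonnegative.
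\end{lemma}
\begin{proof} See Appendix~\ref{app:pay}. \end{proof}

The natural potential is $F(\lambda z)/\lambda$, whose gradient $\sigma(\lambda z)$ loses at most $\log(m)/\lambda$ in welfare \citep{huang2012}. \citet{dughmi2017} sample from this distribution exactly.

\paragraph{Two obstacles.}
\begin{itemize}
\item \textbf{The plug-in rule sees more than the mean.} Let $\bar V$ be the sample mean. The law $\E\sigma(\lambda\bar V)$ depends on the higher moments of $V$. An agent can change these without changing her value for any hypothesis.
\item \textbf{The exact rule is not a polynomial.} With $n$ samples, every output probability is a polynomial of degree at most $n$ in $D$. Because of its normalizer, $\sigma(\lambda z)$ is not of this form for any $n$.
\end{itemize}

\subsection{New Approach: \alg}\label{sec:capped}

We remove the first obstacle by giving the data points complex weights, and the second by capping.

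\paragraph{Complex weights.} Let $\xi=2e^{\mathrm i\phi}$, where $\phi$ has density $(1+\cos\phi)/(2\pi)$ on $[-\pi,\pi]$. Then
\begin{equation}\label{eq:xi}
\E\xi=1,\qquad \E\xi^j=0\quad\text{for all integers }j\ge2 .
\end{equation}
Take independent copies $\xi_1,\dots,\xi_n$ and average any polynomial in $\sum_r\xi_rV_r$ over them. By \eqref{eq:xi}, the result is affine in each $V_r$. Its expectation over independent data therefore depends on $z$ alone.

The complex-weighted mean is close to $\bar V$ except on an event of exponentially small probability. We thus need a polynomial that resembles $F$ near the real domain and is not too large on that event. Its growth in the imaginary directions determines the sample size.

\paragraph{Capped weights.} The normalizer can be replaced by an integral over a threshold $\beta$:
\begin{equation}\label{eq:frullani}
F(x)=\int_{-\infty}^{\infty}\Big[\exp(-e^{-\beta})-\exp\Big(-\sum_h e^{x_h-\beta}\Big)\Big]\,d\beta .
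\end{equation}
If some weight $e^{x_h-\beta}$ exceeds a logarithmic level $L$, the second exponential is negligible, so we may cap every weight at $L$. Adding $1/m$ to every weight changes that exponential only by the known factor $e^{-1}$. The weights then range over a factor of about $mL$. A M\"obius transformation maps them into a disc of radius $1-\Omega(1/\sqrt{mL})$, where a power series can be truncated at degree $\widetilde O(\sqrt m)$. This gives the following lemma.

\begin{lemma}\label{lem:approx}
There are absolute constants $c_0,c_1\ge1$ such that the following holds. Let $m\ge2$ and $R\ge1$, let $L\ge c_0\log(mR)$ be an integer, and set $\Gamma=c_1\sqrt m\,L^{5/2}$. There is a polynomial $P$ on $\Cx^m$ with real coefficients such that $P(x+t\one)=P(x)+t$ for all $x$ and $t$, and whenever $\ninf{\re x}\le R$,
\begin{align}
|P(x)-F(x)|&\le e^{-L/5}\qquad\text{if }\ninf{\im x}\le \tfrac1{16L},\label{eq:near}\\
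|P(x)|&\le\exp\big(\Gamma(1+L\ninf{\im x})\big).\label{eq:far}
\end{align}
\end{lemma}
\begin{proof} See Appendix~\ref{app:approx}. \end{proof}

\paragraph{The selection rule.} Fix $\eps\in(0,1/2]$ and a sufficiently large absolute constant $C_0\ge c_0$. Set
\[
\lambda=\frac{4\log m}{\eps},\qquad R=2\lambda+1,\qquad L=\lceil C_0\log(mR)\rceil,\qquad \eta=2m\lambda e^{-L/6}.
\]
Take $P$ and $\Gamma$ from Lemma~\ref{lem:approx}, and let $n$ be the least power of two with $n\ge2^{17}\Gamma\lambda^2L^2$. To absorb the approximation error we mix in the quadratic potential
\[
\Psi(z)=\operatorname{avg}(z)+\frac1{4m}\big\lVert z-\operatorname{avg}(z)\one\big\rVert_2^2,\qquad \operatorname{avg}(z)=\frac1m\sum_hz_h .
\]
For a list $S=(V_1,\dots,V_n)$ in $[0,1]^m$ with mean $\bar V$, and with $\bar\xi=\frac1n\sum_r\xi_r$, define
\begin{equation}\label{eq:rule}
p^\circ(S)=\E_\xi\Big[\bar\xi\;\nabla P\Big(\frac\lambda n\sum_{r=1}^n\xi_rV_r\Big)\Big],\qquad
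p(S)=(1-\eta)\,p^\circ(S)+\eta\,\nabla\Psi(\bar V).
\end{equation}

\begin{algorithm}[H]
\caption{\alg}\label{alg:fixed}
\begin{algorithmic}[1]
\STATE Collect the reports and form $V(\cdot)$.
\STATE Draw $\omega_1,\dots,\omega_n\sim D$ and let $S=(V(\omega_1),\dots,V(\omega_n))$.
\STATE Output $\hat h\sim p(S)$, with $p$ defined in \eqref{eq:rule}.
\STATE Charge the payments of Lemma~\ref{lem:pay}.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:fixed}
For every list $S$, the vector $p(S)$ is a probability vector and
\begin{equation}\label{eq:dominate}
p(S)\ge(1-C\lambda^2/n)\,\sigma(\lambda\bar V).
\end{equation}
There is a polynomial $\Phi$, convex on $[0,1]^m$, such that $\E p(S)=\nabla\Phi(z)$ for all $D$ and all reports. Algorithm~\ref{alg:fixed} is truthful and $\eps$-optimal, and has fixed budget
\[
n+1=O\big(\sqrt m\,\eps^{-2}\log^7(m/\eps)\big).
\]
\end{theorem}
\begin{proof} See Appendix~\ref{app:fixed}. \end{proof}

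\subsection{Reducing the Expected Budget}\label{sec:random}

By \eqref{eq:dominate}, almost all of $p(S)$ is accounted for by the empirical softmax. That part can be produced from far fewer points, with occasional corrections from larger samples. We use the nested lower envelopes of \citet{nacu2005}, together with a jackknife step that makes the cost of the corrections summable.

For a list $S$ with mean $\bar V$, write $\hat\sigma(S)=\sigma(\lambda\bar V)$. For a function $g$ of lists, let $(\Av g)(S)$ be its average over the sublists of $S$ of half the length. Let $C_1$ and $C_2$ be sufficiently large absolute constants. Let $s_0$ be the least power of two with $s_0\ge C_1\lambda^2$, put $s_j=2^js_0$, and define $J$ by $s_J=n$. We have $J\ge1$ when $C_0$ is large. On lists of length $s_j$ define
\[
g_j=\begin{cases}2\hat\sigma-\Av\hat\sigma,&0\le j<J,\\ p,&j=J,\end{cases}
\qquad\text{and set}\qquad
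b_j=\begin{cases}C_2(\lambda^2/s_j)^2,&1\le j<J,\\ C_2\lambda^2/s_j,&j=J.\end{cases}
\]
Finally let $\pi_J=1$, $\pi_{j-1}=\pi_j/(1+b_j)$ for $1\le j\le J$, and $\pi_{-1}=0$.

\begin{algorithm}[H]
\caption{\alg\ with a random sample size}\label{alg:random}
\begin{algorithmic}[1]
\STATE Collect the reports and form $V(\cdot)$.
\STATE Draw $j\in\{0,\dots,J\}$ with probability $\pi_j-\pi_{j-1}$.
\STATE Draw $s_j$ data points and let $S$ be the list of their vectors $V(\omega)$.
\STATE Output $\hat h\sim g_0(S)$ if $j=0$, and $\hat h\sim\big((1+b_j)g_j(S)-\Av g_{j-1}(S)\big)/b_j$ otherwise.
\STATE Charge the payments of Lemma~\ref{lem:pay}.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:random}
Algorithm~\ref{alg:random} is well defined, truthful and $\eps$-optimal. It has expected budget $O(\eps^{-2}\log^2m)$ and fixed budget $O(\sqrt m\,\eps^{-2}\log^7(m/\eps))$.
\end{theorem}
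\begin{proof} See Appendix~\ref{app:random}. \end{proof}

\section{Lower Bounds}\label{sec:lower}

\begin{theorem}\label{thm:lower}
There is an absolute constant $c>0$ such that the following holds. Let $m\ge4$, $k\ge1$, $0<\eps\le1/100$ and $\mathcal Z=\{0,1\}$. For every truthful $\eps$-optimal mechanism,
\begin{enumerate}
\item[(a)] any expected budget is at least $c\log^2(m)/\eps^2$;
\item[(b)] any fixed budget is at least $c\sqrt m/\eps^2$.
\end{enumerate}
Both bounds hold even if the mechanism may output a null outcome, worth zero to every agent.
\end{theorem}
\begin{proof} See Appendix~\ref{app:lower}. \end{proof}

The only unknown here is the bias of a coin. Without incentives, $O(1/\eps^2)$ flips suffice for every $m$, so the whole dependence on $m$ is due to truthfulness.

The proof first shows that a truthful mechanism must, almost everywhere, treat valuations with the same means alike. A small change in the bias can move the means in any direction of the $\ell_\infty$ ball, depending on the valuation. Regularity of the output law in one scalar therefore becomes regularity in all $m$ means. An expected budget $n$ makes the law $O(\sqrt n)$-Lipschitz. A fixed budget $n$ does more: on a cube of side $O(\eps)$, it makes the law close to a polynomial of degree $O(1+n\eps^2)$. A bounded polynomial that detects one raised coordinate among $m$ has degree $\Omega(\sqrt m)$.

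\section{Infinite Hypothesis Classes}\label{sec:infinite}

Truthfulness is preserved if we first restrict an infinite class $\cH$ to a finite list chosen independently of the reports. Part (c) below uses the smoothed benchmark of \citet{zhu2022}.

\begin{corollary}\label{cor:infinite}
Let $0<\eps\le1/100$.
\begin{enumerate}
\item[(a)] Let $\cH\subseteq\{0,1\}^{\mathcal Z}$ have VC dimension $d\ge1$, and let each $v_i(h,\omega)$ depend on $h$ only through $h(\omega)$. There is a truthful $\eps$-optimal mechanism with expected budget $O(d^2\log^2(1/\eps)/\eps^2)$ and fixed budget $(1/\eps)^{O(d)}$.
\item[(b)] Let $\cH=[0,1]^d$ with $d\ge2$, and let the valuations be all those that are $2$-Lipschitz in $h$ for $\ninf\cdot$. The upper bounds of (a) hold. Already for $\mathcal Z=\{0,1\}$, every truthful $\eps$-optimal mechanism needs expected budget $\Omega(d^2/\eps^2)$ and fixed budget $\Omega(2^{d/2}/\eps^2)$.
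\item[(c)] Let $\mu$ be a probability measure on $\cH$ from which we can sample, and let $\tau\ge1$. There is a truthful mechanism with $\E z_{\hat h}\ge\E_{h\sim Q}z_h-\eps$ for every probability measure $Q$ with $dQ/d\mu\le\tau$. Its expected budget is $O(\log^2(\tau\log(2/\eps))/\eps^2)$ and its fixed budget is $O(\sqrt\tau\,\eps^{-2}\log^8(\tau/\eps))$.
\end{enumerate}
\end{corollary}
\begin{proof} See Appendix~\ref{app:infinite}. \end{proof}

The class in (b) is learnable from a fixed dataset of size $O(d\log(1/\eps)/\eps^2)$ without incentives. Exact truthfulness makes the required size exponential in $d$.

\section{Additional Related Work}

\paragraph{Truthfulness from samples.} \citet{dekel2010} and \citet{meir2012} study agents who label sampled points. Our agents report their valuations before the data are drawn, as in the multiple-urns problem of \citet{dughmi2017}. The bound in Table~\ref{tab:main} is their Theorem 4.2. A draw in their model reveals the value of only one alternative, so their mechanism runs in our model, while our upper bounds use the fact that one data point scores every hypothesis. \citet{babaioff2013} study the same truthfulness requirement for ad auctions with unknown click rates. \citet{gonczarowski2018} and \citet{cai2021} study Bayesian truthfulness when the unknown distribution is over the agents' types.

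\paragraph{Exact simulation.} Sampling with probabilities that are prescribed functions of unknown means is the Bernoulli factory problem \citep{keane1994,paesleme2022}. Section~\ref{sec:random} adapts established ideas from this area: nested envelopes \citep{nacu2005,latuszynski2011}, higher-order corrections for smooth targets \citep{holtz2011}, and randomized telescoping sums \citep{rhee2015}. Complex noise was used to remove bias under Gaussian sampling by \citet{stefanski1989}. Our weights follow a Riesz product, and variables with the moments \eqref{eq:xi} are a known way to extract the multilinear part of a polynomial \citep{ortega2009}. \citet{rucker2023} cap sampling weights at a threshold in order to avoid exact normalization in contextual bandits. They estimate the threshold, whereas we integrate over it so that the rule remains a gradient.

\paragraph{Polynomials and soft maxima.} The approximate degree of OR is $\Theta(\sqrt m)$ \citep{nisan1994}, which yields the optimality of quantum search \citep{grover1996,beals2001}. \citet{sherstov2013} makes approximating polynomials robust to real input noise. Lemma~\ref{lem:approx} needs accuracy on a complex neighborhood of the whole cube, with no gap around the threshold, and a growth bound beyond it. The final step of Theorem~\ref{thm:lower}(a) is the $\Omega(\log(m)/\eps)$ bound of \citet{epasto2020} on the Lipschitz constant of a soft maximum. We include a proof for the bounded domain that we need.

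\section{Discussion}

For exactly truthful learning, the option of occasionally drawing more data changes the sample complexity exponentially. Three things remain open. The fixed-budget bounds differ by logarithmic factors. Our mechanisms are explicit, but we do not know how to run them in polynomial time. Finally, the lower bounds use a rich set of valuations. They do not apply to the binary classification valuations of Corollary~\ref{cor:infinite}(a), for which smaller budgets may be possible.

\appendix

\section{Proof of Lemma~\ref{lem:pay}}\label{app:pay}

Draw a fresh point $\omega_0\sim D$ and a uniform $t\in[0,1]$. For each agent $i$, run the rule again on the same $N$ points with her report $v_i$ replaced by $tv_i$, and call the result $h_i$. Charge her $v_i(\hat h,\omega_0)-v_i(h_i,\omega_0)$.

Fix $D$ and the other reports, and let $y$ be their contribution to $z$. For $w\in[0,1]^m$ put $U(w)=k[\Phi(y+w/k)-\Phi(y)]$. This function is convex and $U(0)=0$. A report with mean vector $w$ gives $\hat h$ the law $\nabla U(w)$, so its expected payment is
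\[
\langle w,\nabla U(w)\rangle-\int_0^1\langle w,\nabla U(tw)\rangle\,dt=\langle w,\nabla U(w)\rangle-U(w)\ge0 .
\]
If the true mean vector is $w^\star$, the utility of this report is $U(w)+\langle w^\star-w,\nabla U(w)\rangle\le U(w^\star)$, with equality for the truthful report. Finally, $U(w^\star)\ge0$ because $\nabla U\ge0$. \qed

\section{Proof of Lemma~\ref{lem:approx}}\label{app:approx}

Set $M=\sqrt{mL}$, $B=2R+L$ and $R'=4R+L$. By taking $c_0$ large we may assume that $L$ exceeds any given constant, and that each of $m,R,L,M,B,R'$ is at most $e^{L/100}$. Steps 1--3 approximate $\exp(-\sum_he^{y_h})$, and Step 4 integrates over the threshold.

\paragraph{Step 1: capping.} For $y\in\Cx$ with $|\im y|\le1/L$, let
\[
b=(Le^{-y})^L,\qquad \kappa(y)=L(1+b)^{-1/L}=e^y(1+1/b)^{-1/L},
\]
using principal branches. Since $|\arg b|\le1$, we have $|\arg(1+b)|\le1$ and $\max(1,|b|)\le|1+b|\le2\max(1,|b|)$. Hence $\kappa$ is holomorphic on a neighborhood of this strip, and
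\begin{equation}\label{eq:kappa}
|\arg\kappa(y)|\le1/L,\qquad 2^{-1/L}\min(L,|e^y|)\le|\kappa(y)|\le\min(L,|e^y|).
\end{equation}
If $|e^y|\le L/2$, then $|1/b|\le2^{-L}$. The map $w\mapsto(1+w)^{-1/L}$ is $(1/L)$-Lipschitz on $\{\re w\ge0\}$, so in this case $|\kappa(y)-e^y|\le2^{-L}$.

Now let $y\in\Cx^m$ satisfy $\ninf{\im y}\le1/L$. We claim that
\begin{equation}\label{eq:caperr}
\Big|\exp\Big(-\sum_h\kappa(y_h)\Big)-\exp\Big(-\sum_he^{y_h}\Big)\Big|\le2e^{-L/4}.
\end{equation}
If $|e^{y_h}|\le L/2$ for every $h$, the left side is at most $m2^{-L}$, because $e^{-w}$ is $1$-Lipschitz on $\{\re w\ge0\}$. Otherwise, by \eqref{eq:kappa}, each sum has one term with real part at least $L/4$, and all its terms have positive real part. Both exponentials then have modulus at most $e^{-L/4}$.

\paragraph{Step 2: a short power series.} Let $a=\sqrt{L/m}$. For scalar $y$ in the strip define
\[
\gamma(y)=\frac{\kappa(y)+1/m}{a},\qquad\psi(y)=\frac{1-\gamma(y)}{1+\gamma(y)} .
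\]
By \eqref{eq:kappa}, $1/M\le|\gamma|\le2M$ and $\re\gamma\ge|\gamma|/2$. Therefore
\[
1-|\psi|^2=\frac{4\re\gamma}{|1+\gamma|^2}\ge\frac12\min\big(|\gamma|,|\gamma|^{-1}\big)\ge\frac1{4M},\qquad\text{so}\qquad|\psi|\le1-\frac1{8M}.
\]
On the open unit polydisc consider
\[
f(w)=\exp\Big(1-a\sum_{h=1}^m\frac{1-w_h}{1+w_h}\Big).
\]
Each fraction has positive real part, so $f$ is holomorphic and $|f|\le e$. Since $(1-\psi)/(1+\psi)=\gamma$,
\begin{equation}\label{eq:fpsi}
f\big(\psi(y_1),\dots,\psi(y_m)\big)=\exp\Big(-\sum_h\kappa(y_h)\Big).
\end{equation}
Let $f_j$ be the homogeneous part of $f$ of degree $j$. On the polydisc, $f_j(w)=\frac1{2\pi}\int_0^{2\pi}f(e^{\mathrm i\phi}w)e^{-\mathrm ij\phi}d\phi$. By homogeneity, $|f_j(w)|\le e\ninf w^j$ for every $w\in\Cx^m$.

Let $K=\lceil16ML\rceil$ and $\tilde f=\sum_{j\le K}f_j$. Then
\begin{align}
|\tilde f(w)-f(w)|&\le16eMe^{-L}&&\text{if }\ninf w\le1-\tfrac1{16M},\label{eq:trunc}\\
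|\tilde f(w)|&\le e(K+1)\max(1,\ninf w)^K&&\text{for all }w.\label{eq:fgrow}
\end{align}
By Cauchy's estimate, $f$ is $16eM$-Lipschitz for $\ninf\cdot$ on the polydisc in \eqref{eq:trunc}.

\paragraph{Step 3: replacing $\psi$ by a polynomial.} We use Bernstein's bound \citep[Theorem 8.1]{trefethen2013}. If a function is holomorphic and bounded by $1$ inside the ellipse with foci $\pm1$ and minor semi-axis $\sinh\alpha$, then its Chebyshev coefficients satisfy $|a_j|\le2e^{-\alpha j}$.

The function $s\mapsto\psi(2R's)$ is bounded by $1$ on $\{|\im s|\le1/(2R'L)\}$, so the bound applies with $\alpha=1/(4R'L)$. Its coefficients $a_j$ are real. With $T_j$ the Chebyshev polynomials, let
\[
\tilde\psi(y)=\sum_{j\le\lceil8R'L^2\rceil}a_jT_j\big(y/(2R')\big).
\]
If $s=\cos(\phi+\mathrm i\chi)$ has $|\re s|\le1/2$, then $|\cos\phi|\le1/2$. Hence $|\im s|=|\sin\phi\sinh\chi|\ge|\chi|/2$, and $|T_j(s)|\le e^{j|\chi|}\le e^{2j|\im s|}$. For $|\re y|\le R'$ it follows that
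\begin{align}
|\tilde\psi(y)-\psi(y)|&\le\sum_{j>\lceil8R'L^2\rceil}2e^{-j/(8R'L)}\le16R'Le^{-L}\qquad\text{if }|\im y|\le\tfrac1{8L},\label{eq:cheb}\\
|\tilde\psi(y)|&\le2(1+4R'L)\,e^{9L^2|\im y|}\le e^{L+9L^2|\im y|}.\label{eq:chebgrow}
\end{align}

Define the real polynomial $\Lambda(y)=\tilde f(\tilde\psi(y_1),\dots,\tilde\psi(y_m))$, and suppose $\ninf{\re y}\le R'$. The error in \eqref{eq:cheb} is less than $1/(16M)$. Combining \eqref{eq:caperr}, \eqref{eq:fpsi}, \eqref{eq:trunc}, \eqref{eq:cheb} and the Lipschitz bound on $f$ gives
\begin{equation}\label{eq:Lnear}
\Big|\Lambda(y)-\exp\Big(-\sum_he^{y_h}\Big)\Big|\le3e^{-L/4}\qquad\text{if }\ninf{\im y}\le\tfrac1{8L}.
\end{equation}
Since $K=O(\sqrt m\,L^{3/2})$, the bounds \eqref{eq:fgrow} and \eqref{eq:chebgrow} give
\begin{equation}\label{eq:Lfar}
|\Lambda(y)|\le\exp\big(C\sqrt m\,L^{5/2}(1+L\ninf{\im y})\big).
\end{equation}

\paragraph{Step 4: integrating over the threshold.} Define the real polynomial
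\[
P_0(x)=\int_{-B}^B\big[\exp(-e^{-\beta})-\Lambda(x-\beta\one)\big]\,d\beta .
\]
Suppose $\ninf{\re x}\le2R$ and $\ninf{\im x}\le1/(8L)$. Then $Z=\sum_he^{x_h}$ satisfies $|Z|\le me^{2R}$ and $\re Z\ge e^{-2R}/2$. Frullani's formula $\log Z=\int_0^\infty(e^{-t}-e^{-Zt})\,dt/t$ holds for $\re Z>0$, and the substitution $t=e^{-\beta}$ turns it into \eqref{eq:frullani}.

In absolute value, the range $\beta>B$ contributes at most $(|Z|+1)e^{-B}\le2me^{-L}$ to \eqref{eq:frullani}. The range $\beta<-B$ contributes at most $(1+1/\re Z)e^{-B}\le3e^{-L}$. On the remaining range \eqref{eq:Lnear} applies, because $2R+B=R'$. Therefore
\[
|P_0(x)-F(x)|\le6Be^{-L/4}+(2m+3)e^{-L}\le e^{-L/5}.
\]

Finally let $P(x)=x_1+P_0(x-x_1\one)$. Then $P(x+t\one)=P(x)+t$. Subtracting $x_1\one$ at most doubles the norms of the real and imaginary parts, and $F(x)=x_1+F(x-x_1\one)$ on the region in \eqref{eq:near}. This proves \eqref{eq:near}. The bound \eqref{eq:far} follows from \eqref{eq:Lfar} for a suitable $c_1$. \qed

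\section{Proof of Theorem~\ref{thm:fixed}}\label{app:fixed}

Let $\delta=e^{-L/6}$, so that $\eta=2m\lambda\delta$. None of the constants $C$ below depends on $C_0$. We have $n/\lambda^2=\Theta(\sqrt m\,L^{9/2})$. For large $C_0$, the ratio $\lambda^2/n$ is therefore below any given constant, and
\begin{equation}\label{eq:eta}
\eta\le\min(\eps/8,\ \lambda^2/n).
\end{equation}

\subsection{The output law is a gradient}

The law of $\xi$ is invariant under conjugation and $P$ is real, so $p^\circ(S)$ is real. Differentiating $P(x+t\one)=P(x)+t$ gives $\sum_h\partial_hP=1$. Hence $\sum_hp_h^\circ(S)=\E\bar\xi=1$.

Expand the expression inside the expectation in \eqref{eq:rule} into monomials. In each monomial the degree in $\xi_r$ is at least the total degree in the coordinates of $V_r$. By \eqref{eq:xi}, only monomials of degree at most one in every $V_r$ survive. So $p^\circ$ is affine in each $V_r$, and independence of the data gives
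\[
\E p^\circ(S)=p^\circ(z,\dots,z)=\nabla\Phi^\circ(z),\qquad\text{where }\Phi^\circ(z)=\lambda^{-1}\E_\xi P(\lambda\bar\xi z).
\]
The map $\nabla\Psi$ is affine. On $[0,1]^m$ its coordinates lie in $[\frac1{2m},\frac3{2m}]$ and sum to one. Thus the coordinates of $p(S)$ sum to one, and $\E p(S)=\nabla\Phi(z)$ for $\Phi=(1-\eta)\Phi^\circ+\eta\Psi$.

\subsection{Replacing the polynomial by log-sum-exp}

Fix any list $S$. In this subsection and the next, all randomness is in $\xi$. Let
\[
x=\lambda\bar V,\qquad X=\frac\lambda n\sum_r\xi_rV_r,\qquad\Delta=X-x,\qquad\rho=\max\big(\ninf\Delta,|\bar\xi-1|\big).
\]
We always have $\ninf X\le2\lambda$ and $|\bar\xi|\le2$. The real and imaginary parts of $\Delta_h$ and of $\bar\xi-1$ are sums of $n$ independent centered terms, each in an interval of length $4\lambda/n$. Hoeffding's inequality gives
\[
\Pb(\rho>t)\le4(m+1)\exp\big(-nt^2/(16\lambda^2)\big).
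\]
Let $\rho_0=1/(32L)$, $\cE=\{\rho\le\rho_0\}$ and $W=\exp(\Gamma(3+L\rho))$. If $j\rho_0<\rho\le(j+1)\rho_0$ for an integer $j\ge1$, then $W\le e^{4\Gamma j}$. By the choice of $n$,
\begin{equation}\label{eq:bad}
\E[W;\cE^c]\le4(m+1)\sum_{j\ge1}e^{4\Gamma j-8\Gamma j^2}\le e^{-L}.
\end{equation}

Let $u\in\R^m$ have $\ninf u\le1$, let $\partial_u$ be the derivative in direction $u$, and let $j\in\{1,2\}$. Cauchy's estimate on a circle of radius $1/L$, together with \eqref{eq:far}, gives $|\bar\xi^j\partial_u^jP(X)|\le8L^2e^{\Gamma(2+L\rho)}\le W$. On $\cE$, Cauchy's estimate on a circle of radius $\rho_0$, together with \eqref{eq:near}, gives $|\bar\xi^j\partial_u^j(P-F)(X)|\le8\rho_0^{-2}e^{-L/5}$. Using \eqref{eq:bad},
\begin{equation}\label{eq:swap}
\Big|\E\big[\bar\xi^j\partial_u^jP(X)\big]-\E\big[\bar\xi^j\partial_u^jF(X);\cE\big]\Big|\le\delta/2 .
\end{equation}

\subsection{Positivity and convexity}

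Write $\sigma_g=\sigma_g(x)$. On $\cE$, Taylor expansion gives
\[
\frac{\bar\xi\,\sigma_h(X)}{\sigma_h}=\frac{\bar\xi\,e^{\Delta_h}}{\sum_g\sigma_ge^{\Delta_g}}
=\Big(\bar\xi+\Delta_h-\sum_g\sigma_g\Delta_g\Big)+O\Big(|\bar\xi-1|^2+|\Delta_h|^2+\sum_g\sigma_g|\Delta_g|^2\Big).
\]
The first bracket has mean one and modulus at most $1+3\rho\le W$. By \eqref{eq:bad}, its expectation over $\cE$ is within $e^{-L}$ of one. Each of the three error terms has mean at most $3\lambda^2/n$, since $\E|\xi-1|^2=3$. Applying \eqref{eq:swap} with $j=1$ and $u$ the $h$-th coordinate vector,
\[
|p^\circ_h(S)-\sigma_h|\le C(\lambda^2/n)\,\sigma_h+\delta .
\]
Now $\eta/(2m)\ge\delta$, so \eqref{eq:rule} and \eqref{eq:eta} imply
\begin{equation}\label{eq:sandwich}
0\le(1-C\lambda^2/n)\,\sigma_h\le p_h(S)\le2\sigma_h+2\eta/m .
\end{equation}
This proves \eqref{eq:dominate} and shows that $p(S)$ is a probability vector.

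For convexity, fix $z\in[0,1]^m$ and take $S=(z,\dots,z)$. Then $\partial_u^2\Phi^\circ(z)=\lambda\,\E[\bar\xi^2\partial_u^2P(X)]$. On $\cE$,
\[
\bar\xi^2\partial_u^2F(X)=\frac12\sum_{g,h}\bar\xi^2\sigma_g(X)\sigma_h(X)(u_g-u_h)^2 .
\]
Each of $\bar\xi$, $\sigma_g(X)$ and $\sigma_h(X)$ has argument at most $2\rho_0$ in absolute value. Since $8\rho_0<\pi/2$, every term has nonnegative real part. By \eqref{eq:swap} and homogeneity, $\partial_u^2\Phi^\circ(z)\ge-\lambda\delta\lVert u\rVert_2^2$ for all real $u$.

For $u\perp\one$ we have $\eta\,\partial_u^2\Psi=\eta\lVert u\rVert_2^2/(2m)=\lambda\delta\lVert u\rVert_2^2$, and so $\partial_u^2\Phi(z)\ge0$. The Hessian of $\Phi$ annihilates $\one$, because the coordinates of $\nabla\Phi$ sum to one. Hence $\Phi$ is convex on $[0,1]^m$, and Lemma~\ref{lem:pay} gives truthfulness.

\subsection{Finishing the proof}

We have $\sum_h\sigma_h(\lambda\bar V)(\max_g\bar V_g-\bar V_h)\le\log(m)/\lambda$. By \eqref{eq:sandwich} and Hoeffding's maximal inequality,
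\[
\max_hz_h-\E z_{\hat h}\le\frac{2\log m}\lambda+2\eta+2\,\E\ninf{\bar V-z}\le\frac\eps2+\frac\eps4+\sqrt{\frac{2\log(2m)}n}\le\eps ,
\]
where the last step uses $n\ge16\lambda^2$. Finally, $n=O(\sqrt m\,\lambda^2L^{9/2})$ and $L=O(\log(m/\eps))$, which gives the stated budget. \qed

\section{Proof of Theorem~\ref{thm:random}}\label{app:random}

The following estimates are multiplicative, and their constants do not depend on $m$.

\begin{lemma}\label{lem:jack}
Let $\lambda\ge1$, let $s$ be a multiple of $4$, and suppose $a=\lambda^2/s\le1$. On every list of $s$ vectors in $[0,1]^m$,
\[
|\Av\hat\sigma-\hat\sigma|+|\Av^2\hat\sigma-\hat\sigma|\le Ca\,\hat\sigma,\qquad|2\hat\sigma-3\Av\hat\sigma+\Av^2\hat\sigma|\le Ca^2\,\hat\sigma .
\]
\end{lemma}

\begin{proof}
Differentiate $\sigma_h(y+tu)=\sigma_h(y)e^{tu_h}/\sum_g\sigma_g(y)e^{tu_g}$ at $t=0$. The $j$-th derivative is $\sigma_h(y)$ times a fixed polynomial in $u_h$ and the moments of $u$ under $\sigma(y)$, homogeneous of degree $j$ in $u$. By monotonicity of moments, for real $y,u$ and $1\le j\le4$,
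\begin{equation}\label{eq:deriv}
|\partial_u^j\sigma_h(y)|\le C\sigma_h(y)\Big(|u_h|^j+\sum_g\sigma_g(y)|u_g|^j\Big).
\end{equation}

Let $x=\lambda\bar V$ and $w_r=\lambda V_r-x$, so that $\ninf{w_r}\le\lambda$. Let $\Delta$ be the mean of $w_r$ over a uniformly random set of $s'$ indices. Then $\E\sigma(x+\Delta)$ equals $\Av\hat\sigma$ for $s'=s/2$, and equals $\Av^2\hat\sigma$ for $s'=s/4$. The moment formulas for sampling without replacement are $\E\Delta=0$ and
\[
\E\Delta^{\otimes2}=\frac{s-s'}{s'(s-1)}\cdot\frac1s\sum_rw_r^{\otimes2},\qquad
\E\Delta^{\otimes3}=\frac{(s-s')(s-2s')}{s'^2(s-1)(s-2)}\cdot\frac1s\sum_rw_r^{\otimes3}.
\]
Expand $\sigma_h(x+\Delta)$ to third order and take expectations. The first-order term vanishes. The second-order term is some number $q_h$ for $s'=s/2$ and exactly $3q_h$ for $s'=s/4$. By \eqref{eq:deriv}, $|q_h|\le Ca\sigma_h(x)$, and the third-order term has size at most $C\lambda^3s^{-2}\sigma_h(x)\le Ca^2\sigma_h(x)$.

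For the remainder, put $\bar\Delta=\sum_g\sigma_g(x)\Delta_g$. Jensen's inequality gives $\sigma_g(x+t\Delta)\le\sigma_g(x)e^{t(\Delta_g-\bar\Delta)}$. By \eqref{eq:deriv}, for $t\in[0,1]$,
\[
|\partial_\Delta^4\sigma_h(x+t\Delta)|\le C\sigma_h(x)\,e^{t(\Delta_h-\bar\Delta)}\Big(\Delta_h^4+\sum_g\sigma_g(x)e^{t(\Delta_g-\bar\Delta)}\Delta_g^4\Big).
\]
Each $Y\in\{\Delta_1,\dots,\Delta_m,\bar\Delta\}$ is a centered mean of $s'$ numbers drawn without replacement from an interval of length $\lambda$. Hence $\E e^{\theta Y}\le e^{\theta^2\lambda^2/(8s')}\le e^{\theta^2a/2}$ for all real $\theta$ \citep[Section 6]{hoeffding1963}. By H\"older's inequality, the last display has expectation at most $Ca^2\sigma_h(x)$.

Thus $\Av\hat\sigma=\hat\sigma+q+O(a^2\hat\sigma)$ and $\Av^2\hat\sigma=\hat\sigma+3q+O(a^2\hat\sigma)$, coordinatewise. Both claims follow.
\end{proof}

Let $a_j=\lambda^2/s_j\le2^{-j}/C_1$. The coordinates of each $g_j$ sum to one. For large $C_1$, Lemma~\ref{lem:jack} gives $g_j\ge\hat\sigma/2$ when $j<J$. For $1\le j<J$,
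\[
\Av g_{j-1}-g_j=-(2\hat\sigma-3\Av\hat\sigma+\Av^2\hat\sigma)\le Ca_j^2\,g_j .
\]
For $j=J$, Lemma~\ref{lem:jack} and \eqref{eq:dominate} give $\Av g_{J-1}=2\Av\hat\sigma-\Av^2\hat\sigma\le(1+Ca_J)\,p$. So for large $C_2$ we have $\Av g_{j-1}\le(1+b_j)g_j$ on every list, for all $1\le j\le J$. Algorithm~\ref{alg:random} therefore always samples from a probability vector.

Let $S_j$ be an i.i.d.\ list of length $s_j$. Then $\E\,\Av g_{j-1}(S_j)=\E g_{j-1}(S_{j-1})$. Since $\pi_j-\pi_{j-1}=b_j\pi_{j-1}$ for $j\ge1$, the law of $\hat h$ is
\[
\pi_0\,\E g_0(S_0)+\sum_{j=1}^J\big(\pi_j\,\E g_j(S_j)-\pi_{j-1}\,\E g_{j-1}(S_{j-1})\big)=\E p(S_J)=\nabla\Phi(z).
\]
This is the output law of Algorithm~\ref{alg:fixed}. The mechanism is thus $\eps$-optimal, and it is truthful by Lemma~\ref{lem:pay}. It never uses more than $n+1$ points, and
\[
\E N\le1+s_0+\sum_{j=1}^Jb_js_j\le1+s_0+C_2\lambda^2\Big(1+\sum_{j\ge1}a_j\Big)=O(\lambda^2).
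\]
\qed

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

For $t\in[-1/2,1/2]$, let $D_t$ be the law of a coin with $\Pb(\omega=1)=1/2+t$.

\subsection{Reduction to a rule that depends only on means}

Fix a truthful $\eps$-optimal mechanism. Given a single valuation $v$ with values in $[1/8,7/8]$, define the \emph{smoothed rule} as follows. Draw independent vectors $\zeta_1,\dots,\zeta_k$ from a $C^\infty$ density supported in $[-\eps/2,\eps/2]^m$. Run the mechanism with agent $i$ reporting $(h,\omega)\mapsto v(h,\omega)+\zeta_{i,h}$. The smoothed rule inherits the budgets of the mechanism and is $2\eps$-optimal for $v$.

\begin{lemma}\label{lem:invariance}
If $v$ and $v'$ have the same mean vector under $D_t$, then the smoothed rule has the same output law on $v$ and on $v'$ under $D_t$.
\end{lemma}

\begin{proof}
Change the reports from $v+\zeta_i$ to $v'+\zeta_i$ one agent at a time. At step $i$, condition on all $\zeta_{i'}$ with $i'\ne i$, which fixes the other reports.

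For a report $r$ of agent $i$, let $x(r)\in[0,1]^m$ be the vector of selection probabilities under $D_t$, and let $\operatorname{pay}(r)$ be her expected payment. The function $U(w)=\sup_r\{\langle w,x(r)\rangle-\operatorname{pay}(r)\}$ is convex. By truthfulness, every report with mean vector $w$ attains the supremum at $w$. Hence $U$ is finite on $[0,1]^m$, and $x(r)$ is a subgradient of $U$ at the mean vector of $r$.

The reports $v+\zeta_i$ and $v'+\zeta_i$ have the same mean vector. It lies in the interior of the cube and has a density, so $U$ is almost surely differentiable there. Thus $x(v+\zeta_i)=x(v'+\zeta_i)$ almost surely.
\end{proof}

Let $X_t(z)$ be the output law of the smoothed rule under $D_t$ on the constant valuation $z$. For vectors $z$ and $u$, define
\[
v_{z,u}(h,\omega)=z_h+(\omega-\tfrac12)u_h .
\]
Its mean vector under $D_t$ is $z+tu$. If $v_{z,u}$ takes values in $[1/8,7/8]$, then Lemma~\ref{lem:invariance} shows that
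\begin{equation}\label{eq:line}
\text{the output law on $v_{z,u}$ under $D_t$ is $X_t(z+tu)$.}
\end{equation}

\subsection{Expected budget}

Suppose the expected budget is $n$, and fix a valuation. By Wald's identity, the Kullback--Leibler divergence of the stopped transcript under $D_t$ from that under $D_0$ is $\E_t[N]\,\mathrm{KL}(D_t\|D_0)\le4nt^2$. By Pinsker's inequality, the two output laws are within $|t|\sqrt{2n}$ in total variation.

Let $z,z'\in[1/4,3/4]^m$ with $0<\ninf{z-z'}\le1/8$. Put $t=4\ninf{z-z'}$ and $u=(z'-z)/t$. By \eqref{eq:line}, the valuation $v_{z,u}$ compares $X_0(z)$ with $X_t(z')$. The constant valuation $z'$ compares $X_t(z')$ with $X_0(z')$. Hence
\begin{equation}\label{eq:lip}
\mathrm{TV}\big(X_0(z),X_0(z')\big)\le2t\sqrt{2n}\le12\sqrt n\,\ninf{z-z'}.
\end{equation}
Average $X_0$ over all relabelings of $[m]$. This preserves \eqref{eq:lip} and $2\eps$-optimality, and now coordinates with equal values receive equal probability.

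Let $\ell=\lfloor\log_3(2m+1)\rfloor-1\ge1$. Partition $[m]$ into blocks $I_0,\dots,I_\ell$ with $|I_j|=3^j$ for $j<\ell$ and $|I_\ell|\ge3^\ell$. Let $z$ equal $1/2-8\eps j/\ell$ on $I_j$.

Fix a parity, and lower by $8\eps/\ell$ every block $I_j$ whose index $j<\ell$ has that parity. Each lowered block now ties with the next one, which is at least three times as large. These pairs of blocks are disjoint, so the lowered blocks have total probability at most $1/4$. Applying \eqref{eq:lip} for both parities,
\[
X_0(z)\big(I_0\cup\dots\cup I_{\ell-1}\big)\le\frac12+2\cdot12\sqrt n\cdot\frac{8\eps}\ell .
\]
Every other outcome, including the null outcome, is suboptimal by at least $8\eps$. The left side is therefore at least $3/4$. So $\sqrt n\ge\ell/(768\eps)$, which proves (a).

\subsection{Fixed budget}

We use the following theorem of Ehlich--Zeller and Rivlin--Cheney, as stated by \citet{nisan1994}. Let $Q$ be a real univariate polynomial with $\beta_1\le Q(j)\le\beta_2$ for all integers $0\le j\le M$, and suppose $|Q'(x)|\ge\alpha$ for some $x\in[0,M]$. Then
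\begin{equation}\label{eq:ns}
\deg Q\ge\sqrt{\alpha M/(\alpha+\beta_2-\beta_1)} .
\end{equation}

Suppose the fixed budget is the integer $n$. We may assume that exactly $n$ flips are drawn. Let $t_0=40\eps$ and $z_0=\frac12\one$. Choose $I\subseteq[m]$ with $|I|=\lfloor m/2\rfloor$ and $X_{t_0}(z_0)(I)\le1/2$, and put $G(t,z)=X_t(z)(I)$.

For any valuation $v$, the probability that the smoothed rule outputs an element of $I$ under $D_t$ has the form
\begin{equation}\label{eq:bern}
\sum_{\boldsymbol\omega\in\{0,1\}^n}\big(\tfrac12+t\big)^{|\boldsymbol\omega|}\big(\tfrac12-t\big)^{n-|\boldsymbol\omega|}\,a_{\boldsymbol\omega}(v),\qquad a_{\boldsymbol\omega}(v)\in[0,1].
\end{equation}
For a constant valuation $z$, the coefficient $a_{\boldsymbol\omega}(z)$ is the convolution of a bounded function of the $k$ reports with a smooth compactly supported density, evaluated at $(z,\dots,z)$. So $G$ is jointly $C^\infty$ near $(0,z_0)$.

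For $y\in\{0,1\}^m$ supported on $I$, let $g_y(t)=G(t,z_0+ty/2)$. By \eqref{eq:line}, on $[-1/2,1/2]$ this function equals the polynomial \eqref{eq:bern} with $v=v_{z_0,y/2}$. Write $g_y(t)=\sum_j\gamma_j(y)t^j$. The coefficients have two properties.

\emph{They have low degree in $y$.} By the chain rule,
\[
\gamma_j(y)=\frac1{j!}\Big(\partial_t+\frac12\sum_hy_h\partial_{z_h}\Big)^jG\,(0,z_0),
\]
which is a polynomial in $y$ of degree at most $j$.

\emph{They decay geometrically.} For complex $t$, the form \eqref{eq:bern} gives
\[
|g_y(t)|\le\big(|\tfrac12+t|+|\tfrac12-t|\big)^n\le(1+4|t|^2)^{n/2}\le e^{2n|t|^2}.
\]
Cauchy's estimate on the circle $|t|=2t_0$ yields $|\gamma_j(y)|\,t_0^j\le2^{-j}e^{8nt_0^2}$.

Let $K=\lceil12nt_0^2\rceil+4$ and $q(y)=\sum_{j\le K}\gamma_j(y)t_0^j$. Then $q$ has degree at most $K$, and
\[
|q(y)-g_y(t_0)|\le2^{-K}e^{8nt_0^2}\le0.1 .
\]
Since $g_y(t_0)$ is a probability, $q(y)\in[-0.1,1.1]$ for all these $y$. By the choice of $I$, $q(0)\le0.6$. If $y$ is the indicator of a single $h\in I$, then under $D_{t_0}$ the hypothesis $h$ beats every other outcome by at least $20\eps$. By $2\eps$-optimality it is selected with probability at least $0.9$, so $q(y)\ge0.8$.

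Let $Q(j)$ be the average of $q$ over the vectors $y$ with exactly $j$ ones. A product of $i$ distinct coordinates in $I$ has average $\binom ji/\binom{|I|}i$, so $Q$ is a polynomial in $j$ of degree at most $K$. It takes values in $[-0.1,1.1]$ at $j=0,\dots,|I|$, and $Q(1)-Q(0)\ge0.2$. By \eqref{eq:ns},
\[
19200\,n\eps^2+5\ge K\ge\sqrt{\lfloor m/2\rfloor/7}.
\]
This proves (b) for $m\ge1400$. For smaller $m$, (b) follows from (a) after decreasing $c$. \qed

\section{Proof of Corollary~\ref{cor:infinite}}\label{app:infinite}

For each upper bound we choose a finite list of hypotheses independently of the reports, repeating an entry if the list has only one. We then apply Theorem~\ref{thm:random} to the list, with accuracy $\eps/2$ and fresh data. The mechanism is truthful conditionally on the list, and hence truthful. It remains to choose a list whose best member loses at most $\eps/2$ in expectation.

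(a) The symmetric differences of members of $\cH$ form a class of VC dimension $O(d)$. By the $\eps$-net theorem \citep{blumer1989}, a sample of $n_1=O(d\log(1/\eps)/\eps)$ points has the following property with probability at least $1-\eps/4$: any two hypotheses that agree on the sample disagree with $D$-probability at most $\eps/4$. Their welfare then differs by at most $\eps/4$. Keep one hypothesis for each labeling of the sample. By Sauer's lemma, $m\le(en_1/d)^d=(1/\eps)^{O(d)}$.

(b) For the upper bounds, use a grid that comes within $\eps/4$ of every point. It has $(1/\eps)^{O(d)}$ points.

For the lower bounds, identify $[m]$ with the $m=2^d$ vertices of the cube, and let $\varphi_h(w)=(1-2\ninf{w-h})_+$ for $w\in[0,1]^d$. At most one $\varphi_h$ is nonzero at any point. A valuation $v$ on $[m]$ therefore extends to the $2$-Lipschitz valuation $\sum_hv(h,\omega)\varphi_h(w)$. Run a mechanism for the Lipschitz class on the extended reports. If it outputs $w$, return $h$ with probability $\varphi_h(w)$, and return the null outcome with the remaining probability. Expected values, payments and the optimal welfare are all preserved, so Theorem~\ref{thm:lower} applies.

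(c) Draw $m=\lceil\tau\log(2/\eps)\rceil$ hypotheses from $\mu$. For the analysis, fix $Q$ and mark each draw $h$ independently with probability $\tau^{-1}\frac{dQ}{d\mu}(h)$. Some draw is marked with probability at least $1-e^{-m/\tau}\ge1-\eps/2$. Given this event, the first marked draw has law $Q$. So the best member of the list has expected welfare at least $\E_{h\sim Q}z_h-\eps/2$. \qed

\end{document}
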